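# Efficient Semiparametric Estimation of Time Series Conditional Variance with Martingale Difference Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mishra, Su and Ullah (2010) model a conditional variance as a parametric guide times a smooth function of a state $X_t$. Their estimator has asymptotic variance proportional to $E(v_t^4|X_t=x)-1$, where $v_t$ is the innovation. In the same model we keep the bias and lower this factor to $1/E(\tau_t^{-1}|X_t=x)$. Here $\tau_t$ is the conditional kurtosis minus one minus the squared conditional skewness, and it may depend on the infinite past without any smoothness. The result holds at almost every $x$ for stationary ergodic data. It requires a sufficiently fast first stage, a damped moment of order $4+\nu$, local integrability of $\tau_t^{-1}$, and either a conditional density condition or a mixing condition. We prove a matching lower bound over contiguous alternatives, with the exact minimax constant for a tail probability criterion, and show that no estimator has this limit for all processes when $\nu=0$. Under the conditional density condition the limit extends to next period's variance.

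**Key Words:** Conditional Variance, Efficiency Bound, Ergodicity, Semiparametric Models

**JEL Classifications:** C14, C22, C58

## 1 Introduction

Kernel estimators of volatility usually smooth squared residuals. Fan and Yao (1998) use a local linear fit, while Ziegelmann (2002) and Xu and Phillips (2011) modify it to ensure positivity. Following Glad (1998), Mishra, Su and Ullah (2010, hereafter MSU) first divide the squared residuals by a parametric guide, such as a GARCH fit. Their main result, Theorem 2.2, shows that the guide can reduce the bias. All of these estimators share the variance factor $E(v_t^4|X_t=x)-1$.

Smaller variances are known in other settings. Chen et al. (2009) and Jin et al. (2015) obtain them for innovations that are independent of the regressors, which MSU do not assume. For finite dimensional parameters, the best use of skewness and kurtosis goes back to Crowder (1987) and Godambe and Thompson (1989). Wefelmeyer (1996) proves its efficiency for Markov chains; see also Meddahi and Renault (1998), Christensen and Sørensen (2008), and Wang et al. (2020). The closest nonparametric work is Linton and Xiao (2019), who reduce the variance of a regression smoother with weights from a fitted volatility model.

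We take the form of the optimal weights from this literature. The difficulty is that in the MSU model they are arbitrary measurable functions of the infinite past, and must be learned from a vanishing fraction of the sample. We learn them recursively, by the gradient method of Zinkevich (2003) applied on partitions of the past like those of Györfi and Lugosi (2002). Each weight uses only earlier observations, so the martingale structure is preserved and the weights need no convergence rate.

Under Assumptions A0–A6 below, and at almost every $x$, this improves MSU's Theorem 2.2 in four ways. First, the variance factor falls to a harmonic mean, with no change in bias for the two links that MSU use. Second, the new variance is a lower bound for all estimators over contiguous alternatives. Third, the unconditional fourth moment of $v_t$ may be infinite, in which case the rate of convergence can also improve. Fourth, if the state has a conditional density given the sufficiently remote past, no mixing is needed and the limit holds for next period's variance. To our knowledge, neither the bound nor an estimator attaining it was previously available in this model.

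Section 2 presents the estimator and its theory. Section 3 gives examples and Section 4 concludes. Proofs are in the Appendix.

## 2 The Efficient Semiparametric Estimation

### 2.1 The Model and Its Reformulation

We observe $Z_1,\dots,Z_n$ from a strictly stationary ergodic process in $\mathbb R^{d_z}$ with law $P$ and first coordinate $y_t$. Write $Z^t=(Z_t,Z_{t-1},\dots)$, $\mathcal F_t=\sigma(Z^t)$ and $E_t=E(\cdot|\mathcal F_t)$. We call a sequence *stationary* if it is a fixed measurable function of $Z^t$, and *predictable* if its $t$th term is $\mathcal F_{t-1}$-measurable.

**Assumption A0.** For stationary predictable $g_t$, $p_t\ge\underline p>0$ and $X_t\in\mathbb R^d$,
$$y_t=g_t+\sigma_tv_t,\qquad \sigma_t^2=p_t\,m(X_t),\qquad E_{t-1}v_t=0,\qquad E_{t-1}v_t^2=1. \tag{2.1}$$

This is the MSU model. Our $p_t$, $m$ and $X_t$ are their $\sigma_{p,t}^2$, $\sigma_{np}^2$ and $X_{2,t}$. Put $m_t=m(X_t)$, $e_t=(y_t-g_t)/\sqrt{p_t}$, and
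$$s_t=E_{t-1}v_t^3,\qquad k_t=E_{t-1}v_t^4,\qquad \tau_t=k_t-1-s_t^2,\qquad \xi_t=e_t^2-m_t-\sqrt{m_t}\,s_te_t .$$
Then $\xi_t$ is the residual from the conditional regression of $e_t^2$ on $(1,e_t)$, and $E_{t-1}\xi_t^2=m_t^2\tau_t$.

Fix a ridge constant $\lambda\ge0$; the case of main interest is $\lambda=0$. Let $\mathbf e_t=(e_t^2,e_t,1)^T$, $\iota=(1,0,0)^T$, $H_t=E_{t-1}\mathbf e_t\mathbf e_t^T$, $\bar H_t=H_t+\lambda\iota\iota^T$, and
$$w_t=(m_t^2\tau_t+\lambda)^{-1},\qquad \mathbf c_t^*=w_t(1,-\sqrt{m_t}\,s_t,-m_t)^T .$$
Since $\mathbf c_t^{*T}\mathbf e_t=w_t\xi_t$ and $E_{t-1}\mathbf e_t\xi_t=m_t^2\tau_t\iota$, we have $\bar H_t\mathbf c_t^*=\iota$. Hence $\mathbf c_t^*$ minimizes the conditional mean of the convex loss
$$(\mathbf c^T\mathbf e_t)^2+\lambda(\iota^T\mathbf c)^2-2\iota^T\mathbf c, \tag{2.2}$$
and the excess risk of $\mathbf c$ is $\mathcal E_t(\mathbf c)=(\mathbf c-\mathbf c_t^*)^T\bar H_t(\mathbf c-\mathbf c_t^*)$. The loss involves none of $m$, $s_t$ and $k_t$, so the optimal weights can be learned directly.

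### 2.2 The Semiparametric Estimator

The first stage supplies filters $F_t(\theta)=(g_t(\theta),\log p_t(\theta),X_t(\theta))$ and an estimator $\widehat\theta$ with known rate $\rho=\rho_n\ge1/n$. Usually $\rho=n^{-1/2}$. Let $\bar\theta$ be $\widehat\theta$ with each coordinate rounded to a multiple of $\rho$. This is Le Cam's discretization, as used by Kreiss (1987).

Let $h$ be the bandwidth and $N=nh^d$. Sums run over $n_0<t\le n-n_0$, where $\sqrt n\le n_0=o(n)$. For an integer $L$, let $\mathcal P_L$ be the partition of the past obtained by placing each coordinate of $Z_{t-1},\dots,Z_{t-L}$ in a half-open dyadic subinterval of $[-L,L)$ of length $2^{-L}$, or in one of the two tails. Choose $L=L_n\to\infty$ so slowly that
$$|\mathcal P_L|=(L2^{L+1}+2)^{d_zL}\le N^{1/4},\qquad L^3\rho(\sqrt N+h^{-1})\to0. \tag{2.3}$$
This choice does not depend on the process, and it implies $L=O(\sqrt{\log N})$. The estimator at $x$ has three steps.

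*Step 1 (trimming).* Let $\pi_t=1$ if $\|Z_{t-1}\|\le L$ and $\|F_t(\theta)-F_t(\bar\theta)\|\le L^2\rho$ whenever $\|\theta-\bar\theta\|\le L\rho$. Otherwise let $\pi_t=0$. Put
$$\widehat e_t=\frac{y_t-g_t(\bar\theta)}{\sqrt{p_t(\bar\theta)}},\qquad \widehat u_t=\frac{X_t(\bar\theta)-x}{h},\qquad \widehat K_t=\pi_tK(\widehat u_t).$$

*Step 2 (weights).* Each cell of $\mathcal P_L$ stores a vector in $\mathcal C=[0,L]\times[-L,L]^2$, initially zero. Go through the dates in order. At date $t$, let $\mathbf c_t$ be the vector stored in the cell containing $Z^{t-1}$, and let $a_t,b_t$ be its first two coordinates. Then replace the stored vector by the Euclidean projection on $\mathcal C$ of
$$\mathbf c_t-N^{-1/2}\widehat K_t\nabla_t,\qquad \nabla_t=\widetilde{\mathbf e}_t\widetilde{\mathbf e}_t^T\mathbf c_t+(\lambda a_t-1)\iota .$$
Here $\widetilde{\mathbf e}_t=(\widetilde e_t^2,\widetilde e_t,1)^T$, and $\widetilde e_t$ is $\widehat e_t$ clipped at $\pm N^{1/32}$.

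*Step 3 (local fit).* With $\widehat z_t=(1,\widehat u_t^T)^T$ and a link $\Psi$, solve
$$S(\beta)\equiv N^{-1}\sum\widehat K_t\widehat z_t\{a_t\widehat e_t^2+b_t\widehat e_t-a_t\Psi(\beta^T\widehat z_t)\}=0. \tag{2.4}$$
Set $\widehat m(x)=\Psi(\widehat\beta_0)$, where $\widehat\beta_0$ is the intercept. If there is no unique solution, set $\widehat m(x)=1$.

Let $p$ be the value of the guide at the state of interest, and let $\widehat p=p\{1+O_p(\rho)\}$ be its first stage estimate. We estimate $\sigma^2(x)=p\,m(x)$ by $\widehat\sigma^2(x)=\widehat p\,\widehat m(x)$. We also put $\widehat J(x)=N^{-1}\sum\widehat K_ta_t$.

### 2.3 Asymptotic Theory under General Conditions

**Assumptions**

**A1.** On an open set $\mathcal X\subset\mathbb R^d$, $X_t$ has a positive density $f$, and $m$ is positive and $C^2$. The link $\Psi$ is $C^2$ on $\mathbb R$, $\Psi'>0$, and its range contains $(0,\infty)$.

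Call a stationary $W_t$ *locally integrable* if $E|W_t|1\{X_t\in\mathcal B\}<\infty$ for every compact $\mathcal B\subset\mathcal X$.

**A2.** (i) $|v_t|^{4+\nu}\exp(-\eta\|Z_{t-1}\|)$ is locally integrable for some $\nu>0$ and $\eta\ge0$. (ii) If $\lambda=0$, then $\tau_t^{-1}$ is locally integrable.

**A3.** One of the following holds.

(a) Restrict the law of $(X_0,Z^{-q})$ to $\{X_0\in\mathcal X\}$. The mass of its singular part with respect to $\mathrm{Leb}\otimes P$ tends to zero as $q\to\infty$.

(b) $\{(Z_{t-1},X_t)\}$ is strongly mixing with coefficients $O(j^{-\gamma})$, $\gamma\ge2$. In addition, either $Nh^{d/\gamma}\to\infty$, or the pairs $(X_0,X_j)$ have uniformly bounded densities on $\mathcal X^2$ for all large $j$.

**A4.** $\widehat\theta-\theta^0=O_p(\rho)$, with $\theta^0$ interior to a finite dimensional parameter set. The filters are predictable and continuous in $\theta$. For $\theta$ in a fixed neighborhood of $\theta^0$,
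$$\|F_t(\theta)-F_t\|\le D_t\|\theta-\theta^0\|+R_t,\qquad F_t=(g_t,\log p_t,X_t).$$
Here $D_t$ is finite, stationary and predictable. The initialization error $R_t$ is predictable, and $\sup_{t\ge1}\varrho^{-t}R_t<\infty$ a.s. for some $\varrho\in(0,1)$.

**A5.** $K$ is a continuous even density supported in the unit ball, with $\int uu^TK=\kappa_2I_d$. Put $\kappa_0=\int K^2$.

**A6.** $h\to0$, $N\to\infty$, $Nh^4=O(1)$ and $\rho(\sqrt N+h^{-1})\to0$.

The moment condition of MSU implies A2(i) with $\eta=0$. We need no moments of $X_t$ or $D_t$. Condition A3(a) holds if $X_t$ has a conditional density given $\mathcal F_{t-q}$ for some $q$. It also holds if $\{(Z_{t-1},X_t)\}$ is absolutely regular at any rate.

In some respects we assume more than MSU. Our dependence conditions cover the observations from which the weights are built, and we use a common bandwidth. Condition A3(b) includes a side condition; the bounded density version is as in Masry (1996). Finally, we assume no continuity of $f$ or of conditional moments, so our statements hold at almost every $x$.

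Define $J(x)=f(x)E(w_t|X_t=x)$. The first theorem says that the weights are learned.

**Theorem 2.1** *Under A0–A6, for almost every $x\in\mathcal X$,*
$$N^{-1}\sum\widehat K_t\mathcal E_t(\mathbf c_t)\xrightarrow{p}0\qquad\text{and}\qquad\widehat J(x)\xrightarrow{p}J(x).$$

Let $\dot m$ and $\ddot m$ be the gradient and Hessian of $m$. With $\beta_0^0=\Psi^{-1}(m(x))$, define
$$\mathcal H(x)=\ddot m(x)-\frac{\Psi''(\beta_0^0)}{\Psi'(\beta_0^0)^2}\dot m(x)\dot m(x)^T,\qquad B(x)=\frac{\kappa_2}{2}\operatorname{tr}\mathcal H(x).$$
Our main result follows.

**Theorem 2.2** *Under A0–A6, for almost every $x\in\mathcal X$,*
$$\sqrt{nh^d}\,\{\widehat\sigma^2(x)-\sigma^2(x)-h^2pB(x)\}\xrightarrow{d}N\!\left(0,\ \frac{\kappa_0\sigma^4(x)}{f(x)}V_\lambda(x)\right), \tag{2.5}$$
*where $V_\lambda(x)=E(w_t^2\tau_t|X_t=x)/\{E(w_t|X_t=x)\}^2$. In particular,*
$$V_0(x)=\frac1{E(\tau_t^{-1}|X_t=x)} .$$
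*Taking this formula as the definition of $V_0$, with $1/\infty=0$, we have $V_\lambda\to V_0$ as $\lambda\downarrow0$ and*
$$V_0(x)\le V_\lambda(x)\le E(v_t^4|X_t=x)-1-E(s_t^2|X_t=x). \tag{2.6}$$

**Remark 1.** For the identity and exponential links, MSU obtain (2.5) with the same bias and with $E(v_t^4|X_t=x)-1$ in place of $V_\lambda(x)$. By (2.6), every $\lambda>0$ does at least as well, without A2(ii). The factor $V_0$ is strictly smaller than theirs unless, given $X_t=x$, the skewness is zero and the kurtosis is constant.

**Remark 2.** The gain relies on A0. If $m(X_t)$ is only a projection of $\sigma_t^2/p_t$, weights that depend on the rest of the past change the estimand.

In forecasting, the point of evaluation comes from the sample itself. Beutner et al. (2021) treat this difficulty in parametric models. Let $\bar x$ be $X_{n+1}(\widehat\theta)$ rounded to multiples of $\rho$, and put $\widehat\sigma_{n+1}^2=p_{n+1}(\widehat\theta)\widehat m(\bar x)$. When $X_{n+1}\in\mathcal X$, define
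$$T_n=\left\{\frac{N\widehat J(\bar x)}{\kappa_0}\right\}^{1/2}\frac{\widehat\sigma_{n+1}^2-\sigma_{n+1}^2-h^2p_{n+1}B(X_{n+1})}{p_{n+1}(\widehat\theta)} .$$

**Theorem 2.3** *Assume A0–A6, with A3(a) and $\lambda=0$. Let $W_t$ be bounded, stationary and predictable, and zero when $X_t\notin\mathcal X$. Then, for every $z$,*
$$E[W_{n+1}1\{T_n\le z\}]\to\Phi(z)\,EW_1 .$$

Thus $T_n$ is asymptotically standard normal and independent of the current history. If $Nh^4\to0$, the bias term drops out and we obtain a feasible confidence interval for $\sigma_{n+1}^2$.

### 2.4 Asymptotic Theory under Local Alternatives

Throughout this subsection $\lambda=0$ and $\Psi(u)=u$. We state the results for $m(x)$, since the guide is estimated at a faster rate.

Regard $g_t,p_t,X_t$ and the conditional law of $Z_t$ under $P$ as fixed functions of the past, chosen so that A0 holds at every history. A sequence of laws $Q_n$ on $\mathcal F_n$ is *local at $x$, with correction factors $m_n$,* if it is contiguous to $P$ and satisfies the following for $1\le t\le n$.

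1. Under $Q_n$, $E_{t-1}e_t=0$ and $E_{t-1}e_t^2=m_n(X_t)$, where $\sup|m_n-m|=O(N^{-1/2})$.
2. For $X_t$ in a neighborhood of $x$, the conditional fourth moment of $e_t$ under $Q_n$ is at most a constant multiple of that under $P$.

The laws $Q_n$ need not be stationary.

For the minimax statement take $h\asymp n^{-1/(d+4)}$, $M>\|\ddot m(x)\|/2$ (operator norm) and $\alpha\in(0,1/2)$. Let $\mathcal Q(M)$ contain the local sequences for which, on a neighborhood of $x$ and for some vectors $\ell_n$,
$$|m_n(x')-m_n(x)-\ell_n^T(x'-x)|\le M\|x'-x\|^2 .$$
An estimator $\widetilde m_n$ has *accuracy $r$* if, for every sequence in $\mathcal Q(M)$ and for each sign,
$$\limsup_n Q_n\big(\pm\{\widetilde m_n-m_n(x)\}>rn^{-2/(d+4)}\big)\le\alpha .$$
Put $z_\alpha=\Phi^{-1}(1-\alpha)$, $\Omega_i=\int(1-\|u\|^2)_+^i\,du$, and
$$c_*=\{z_\alpha^2/(M^2\Omega_2J(x))\}^{1/(d+4)} .$$

**Theorem 2.4** *Under A0–A6, the following hold for almost every $x\in\mathcal X$.*

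*(i) Under every local sequence,*
$$\sqrt N\Big\{\widehat m(x)-\int K(u)m_n(x+hu)\,du\Big\}\xrightarrow{d}N(0,\kappa_0/J(x)).$$
*If another estimator satisfies this under every local sequence with limit $N(0,V)$, then $V\ge\kappa_0/J(x)$.*

*(ii) Let $h\asymp n^{-1/(d+4)}$. No estimator, even one that knows $P$, has accuracy $r<Mc_*^2$. The estimator $\widehat m(x)$ with $K(u)=(1-\|u\|^2)_+/\Omega_1$ and $h=c_*n^{-1/(d+4)}$ has accuracy $Mc_*^2$.*

**Remark 3.** The smoothness class is that of Sacks and Ylvisaker (1978). The pairing of a linear estimator with a hardest two-point problem follows Donoho (1994) and Armstrong and Kolesár (2018). Our alternatives change the shape of the conditional law. The bound therefore does not apply to the smaller model with i.i.d. innovations, where likelihood methods can do better.

The exponent in A2(i) cannot be lowered to four.

**Proposition 2.5** *Fix $K$ and $h$ as in A5–A6. Suppose jointly measurable statistics $\widetilde m_n(x)$ have the limit (2.5) with $\lambda=0$, at almost every $x$, for every process satisfying A0–A4 with $g_t=0$ and $p_t=1$. Then this limit fails, on a set of $x$ of positive measure, for some process that satisfies those assumptions with $\nu=0$ and has $s_t\equiv0$ and $k_t\equiv2$.*

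### 2.5 Bandwidth Selection

The only unknown in $c_*$ is $J(x)$. Apply the whole procedure to the first $n_0$ observations, with bandwidth $n_0^{-1/(d+4)}$. By Theorem 2.1 this gives an $\mathcal F_{n_0}$-measurable $\widehat c\xrightarrow{p}c_*$. Use the bandwidth $\widehat c\,n^{-1/(d+4)}$ in the kernel, and compute the other tuning constants from $n^{-1/(d+4)}$.

This feasible estimator also has accuracy $Mc_*^2$. To see this, take $h=c_*n^{-1/(d+4)}$, so that $\widehat K_t=\pi_tK(\widehat u_tc_*/\widehat c)$. After changing $\widehat c$ on an $\mathcal F_{n_0}$-event of vanishing probability, $|\widehat c-c_*|$ is bounded by a deterministic null sequence. Then $\widehat K_t$ is predictable and satisfies Lemma A.2, which is all that the proofs use about it. Constant factors in the step size and clipping level do not affect them.

## 3 Examples

### 3.1 A GARCH Guide

Let $g_t=0$, $p_t=\gamma_0+\gamma_1y_{t-1}^2+\gamma_2p_{t-1}$ and $X_t=(y_{t-1},p_{t-1})$, with $\gamma_0,\gamma_1>0$ and $0<\gamma_2<1$. If $E\log^+|y_t|<\infty$, the filter condition in A4 holds with $D_t=C(1+\sum_{j\ge1}j\varrho^jy_{t-j}^2)$, for any $\varrho\in(\gamma_2,1)$.

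If $y_t$ has a conditional density given the past, then $X_t$ has one given $\mathcal F_{t-3}$, so A3(a) holds. Neither condition requires mixing or a finite variance of $y_t$.

### 3.2 The Size of the Gain

Suppose the innovations are conditionally symmetric and, given $X_t=x$, their kurtosis is 3 with probability 0.9 and 30 with probability 0.1. The MSU factor is $4.7$, whereas $V_0\approx2.21$.

The rate can improve as well. Let $(X_t,\varsigma_t,v_t)$ be i.i.d., $y_t=v_t$ and $Z_t=(y_t,X_{t+1},\varsigma_{t+1})$. Let $X_t$ be uniform on the unit cube and independent of $(\varsigma_t,v_t)$. Let $P(\varsigma_t>u)=u^{-\zeta}$ for $u\ge1$, where $0<\zeta<1$. Given $\varsigma_t$, let $v_t$ take each of the values $\pm\sqrt{1+\varsigma_t}$ with probability $1/\{2(1+\varsigma_t)\}$, and zero otherwise.

Then $\tau_t=\varsigma_t$ and A2 holds with $\eta=1$. Our estimator converges at rate $N^{-1/2}$, with $V_0=(1+\zeta)/\zeta$. In contrast, $P(v_t^2>u)\sim\zeta(1+\zeta)^{-1}u^{-1-\zeta}$. An unweighted local average of the $v_t^2$ therefore fluctuates at the slower stable rate $N^{-\zeta/(1+\zeta)}$.

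## 4 Conclusion

With martingale difference innovations, the precision attainable in the MSU model is governed by the harmonic mean of $\tau_t$. Under A0–A6 it is attained without modeling the higher moments. The results are asymptotic and retain the dimension reduction A0. The partition in (2.3) grows very slowly, and we make no claim about finite sample performance.

## Appendix

$C$ denotes a generic constant. Put $\delta=L^2\rho$, $u_t=(X_t-x)/h$, $z_t=(1,u_t^T)^T$, $K_t=K(u_t)$ and $1_t=1\{\|u_t\|\le2\}$. For locally integrable $W_t$, put $\mu_W(x)=f(x)E(W_t|X_t=x)$. We exclude the null sets of $x$ that arise from countably many choices of $W_t$.

We make two reductions. First, when $R_t>\rho$, replace $F_t(\theta)$ by $F_t$ for all $\theta$. This change is predictable, and with probability tending to one it affects no $t>n_0$. We may therefore replace $R_t$ by $\rho$ in A4.

Second, with probability arbitrarily close to one, $\bar\theta$ lies among a bounded number of lattice points within $C\rho$ of $\theta^0$. It suffices to prove each $o_p(1)$ statement with $\bar\theta$ replaced by an arbitrary deterministic $\theta_n=\theta^0+O(\rho)$. In Appendices A and B we also allow the estimator to be computed at a deterministic $x_n=x+O(\rho)$. Then $\widehat K_t$, $\widehat u_t$ and $\mathbf c_t$ are predictable.

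We use the following central limit theorem (Hall and Heyde, 1980, Theorem 3.2, with a constant limit). Let $\Delta_{nt}$ be a square integrable martingale difference array. If $\max_t|\Delta_{nt}|\xrightarrow{p}0$, $\sum\Delta_{nt}^2\xrightarrow{p}V$ and $E\max_t\Delta_{nt}^2=O(1)$, then $\sum\Delta_{nt}\xrightarrow{d}N(0,V)$.

### A Proof of Theorem 2.1

The proof uses Lemmas A.1 and A.2 below. Fix a compact ball $\mathcal B\subset\mathcal X$ and consider $x$ in its interior.

We first approximate $\mathbf c_t^*$. Set it to zero when $\|\mathbf c_t^*\|>i$, when $Z_{t-1}\notin[-i,i)^{d_z}$, or when $X_t\notin\mathcal B$. Since $\mathcal E_t(0)=w_t$ is locally integrable, the excess risk of this truncation, integrated over $\{X_t\in\mathcal B\}$, vanishes as $i\to\infty$.

Next, average the truncated vector over the cells of $\mathcal P_l$, $l\ge i$, under the measure
$$(1+\lambda+\operatorname{tr}H_t)\,1\{X_t\in\mathcal B,\ Z_{t-1}\in[-i,i)^{d_z}\}\,dP ,$$
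assigning zero to null cells. This measure is finite by A2(i). The partitions are nested and generate $\mathcal F_{t-1}$, so the averages converge in its $L^2$ norm by martingale convergence.

We thus obtain bounded stationary vectors $\mathbf c_t^{(j)}$, with nonnegative first coordinate and each constant on the cells of some $\mathcal P_l$, such that
$$E[\mathcal E_t(\mathbf c_t^{(j)})1\{X_t\in\mathcal B\}]\le2^{-j}.$$
Summing over $j$ shows that $\mu_{\mathcal E(\mathbf c^{(j)})}(x)\to0$ for almost every $x\in\mathcal B$.

Fix $j$. For large $n$, $\mathbf c_t^{(j)}$ lies in $\mathcal C$ and is constant on the cells of $\mathcal P_L$. Projection on $\mathcal C$ does not increase the distance to it. Expanding the squared distance after each update and telescoping within cells gives
$$2\sum\widehat K_t\nabla_t^T(\mathbf c_t-\mathbf c_t^{(j)})\le3L^2|\mathcal P_L|\sqrt N+N^{-1/2}\sum\widehat K_t^2\|\nabla_t\|^2. \tag{A.1}$$
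Since $\|\nabla_t\|\le CLN^{1/8}$ and $E\sum1_t=O(N)$, the right side has expectation $O(L^2N^{3/4})$.

Let $\widetilde H_t=E_{t-1}\widetilde{\mathbf e}_t\widetilde{\mathbf e}_t^T$. Then
$$E_{t-1}\nabla_t=\bar H_t(\mathbf c_t-\mathbf c_t^*)+(\widetilde H_t-H_t)\mathbf c_t ,$$
and convexity gives
$$2(\mathbf c_t-\mathbf c_t^*)^T\bar H_t(\mathbf c_t-\mathbf c_t^{(j)})\ge\mathcal E_t(\mathbf c_t)-\mathcal E_t(\mathbf c_t^{(j)}).$$
When $\widehat K_t>0$, Lemma A.2(i) and the definition of clipping yield
$$|\widetilde e_t^{\,i}-e_t^i|\le C(\delta+N^{-\nu/32})(1+|v_t|^{4+\nu}),\qquad 1\le i\le4 .$$
Also $\|Z_{t-1}\|\le L$ when $\widehat K_t>0$. By A2(i) and Lemma A.1,
$$E\sum\widehat K_t\|\widetilde H_t-H_t\|\le CN\exp(\eta L)(\delta+N^{-\nu/32}).$$
Now $\delta=o(N^{-1/2})$ and $L^2\exp(\eta L)=N^{o(1)}$. Taking expectations in (A.1) therefore gives
$$\limsup_nN^{-1}E\sum\widehat K_t\mathcal E_t(\mathbf c_t)\le C\mu_{\mathcal E(\mathbf c^{(j)})}(x).$$
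Letting $j\to\infty$, we conclude that
$$N^{-1}E\sum\widehat K_t\mathcal E_t(\mathbf c_t)\to0. \tag{A.2}$$

Finally, $a_t-w_t=\mathbf c_t^{*T}\bar H_t(\mathbf c_t-\mathbf c_t^*)$ and $\mathbf c_t^{*T}\bar H_t\mathbf c_t^*=w_t$. Hence $(a_t-w_t)^2\le w_t\mathcal E_t(\mathbf c_t)$. By the Cauchy–Schwarz inequality and (A.2), $N^{-1}E\sum\widehat K_t|a_t-w_t|\to0$. Lemmas A.1 and A.2(ii) then give, for every continuous $G$,
$$N^{-1}\sum\widehat K_ta_tG(\widehat u_t)\xrightarrow{p}J(x)\int KG. \tag{A.3}$$
Taking $G=1$ completes the proof. ∎

**Lemma A.1** *Let $W_t$ be locally integrable. For almost every $x\in\mathcal X$, and all uniformly bounded measurable $G_n$ supported in a fixed ball,*
$$E\Big|N^{-1}\sum G_n(u_t)W_t-\mu_W(x)\int G_n\Big|\to0 .$$
*The sum may run over any $n\{1+o(1)\}$ consecutive dates.*

**Proof.** We may assume that $W_t=0$ when $X_t\notin\mathcal B$. The expectations converge as claimed at Lebesgue points of $\mu_W$. If $E|W_t-W_t^{(j)}|\le2^{-j}$, then $\mu_{|W-W^{(j)}|}(x)\to0$ almost everywhere. It therefore suffices to treat an $L^1$-dense class of $W_t$.

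Under A3(a) we use a martingale decomposition as in Wu and Mielniczuk (2002). Let $\mathcal S_q$ be a $\mathrm{Leb}\otimes P$-null set carrying the singular part. Bounded $W_t$ that vanish on $\{(X_t,Z^{t-q})\in\mathcal S_q\}$ for some $q$ form a dense class. For such $W_t$, the Radon–Nikodym theorem gives an integrable $\phi$ with
$$E_{t-q}[G(X_t,Z^{t-q})W_t]=\int G(x',Z^{t-q})\,\phi(x',Z^{t-q})\,dx' \tag{A.4}$$
for all bounded measurable $G$. Moreover $E\phi(x,Z^0)=\mu_W(x)$ almost everywhere.

The map $x\mapsto\phi(x,\cdot)\in L^1(P)$ is Bochner integrable, so almost every $x$ is a Lebesgue point of it (Hytönen et al., 2016, Section 2.3). At such $x$,
$$E\Big|h^{-d}E_{t-q}[G_n(u_t)W_t]-\phi(x,Z^{t-q})\int G_n\Big|\to0 .$$
The average of $\phi(x,Z^{t-q})$ tends to $\mu_W(x)$ in $L^1$ by the ergodic theorem. The differences $G_n(u_t)W_t-E_{t-q}[G_n(u_t)W_t]$ are uncorrelated at lags $q$ and higher. Their sum has variance $O(qN)=o(N^2)$, which proves the claim.

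Under A3(b), take $W_t$ to be a bounded function of $(X_t,Z_t,\dots,Z_{t-l})$. The covariance of the summands at lag $j\ge1$ is $O(\min\{h^d,j^{-\gamma}\})$. The normalized sum therefore has variance $O(N^{-1}h^{-d/\gamma})$. With bounded pair densities, the covariance is $O(\min\{h^{2d},j^{-\gamma}\})$ for large $j$, and the variance is $O(N^{-1})$ because $\gamma\ge2$. ∎

**Lemma A.2** *(i) For large $n$, $\pi_t=1$ implies $|\widehat e_t-e_t|\le C\delta(1+|e_t|)$ and $\|\widehat u_t-u_t\|\le3\delta/h=o(1)$. In particular, $\widehat K_t\le C1_t$.*

*(ii) Let $W_t\ge0$ be locally integrable. For almost every $x$, every continuous $G$ and $i=1,2$,*
$$N^{-1}E\sum|\widehat K_tG(\widehat u_t)-K_tG(u_t)|^iW_t\to0 .$$

**Proof.** For large $n$, $\|\theta_n-\theta^0\|\le L\rho$. So $\pi_t=1$ implies $\|F_t(\theta_n)-F_t\|\le\delta+\rho\le2\delta$. Together with $p_t\ge\underline p$, this gives (i).

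If $D_t\le L/4$ and $\|\theta-\theta_n\|\le L\rho$, then $\|F_t(\theta)-F_t(\theta_n)\|\le3L\rho D_t+2\rho\le\delta$. Hence $\pi_t=0$ implies $D_t+\|Z_{t-1}\|>L/4$. By uniform continuity of $KG$, for each fixed $j$ and large $n$,
$$|\widehat K_tG(\widehat u_t)-K_tG(u_t)|\le C1_t\big(o(1)+1\{D_t+\|Z_{t-1}\|>j\}\big).$$
Apply Lemma A.1 and let $j\to\infty$. ∎

### B Proof of Theorem 2.2

Let $\beta_n=(\beta_0^0,\ h\dot m(x)^T/\Psi'(\beta_0^0))^T$. By Lemma A.2(i), $m_t=m(x+h\widehat u_t)+O(\delta)$ when $\widehat K_t>0$. A Taylor expansion gives, uniformly over these $t$,
$$m_t-\Psi(\beta_n^T\widehat z_t)=\tfrac12h^2\widehat u_t^T\mathcal H(x)\widehat u_t+o(h^2)+O(\delta). \tag{B.1}$$
Put $\chi_t=a_t(e_t^2-m_t)+b_te_t$. For the same $t$,
$$a_t\widehat e_t^2+b_t\widehat e_t=a_tm_t+\chi_t+O\{L\delta(1+e_t^2)\}. \tag{B.2}$$
The last term contributes $O_p(L\delta)=o_p(N^{-1/2})$ to $S(\beta_n)$.

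The variable $\chi_t-w_t\xi_t$ is $(\mathbf c_t-\mathbf c_t^*)^T\mathbf e_t$ minus its conditional mean. Its conditional variance is therefore at most $\mathcal E_t(\mathbf c_t)$. Also $E_{t-1}(w_t\xi_t)^2\le w_t$. By orthogonality of martingale differences, (A.2) and Lemma A.2(ii),
$$N^{-1}E\Big\|\sum(\widehat K_t\widehat z_t\chi_t-K_tz_tw_t\xi_t)\Big\|^2\to0. \tag{B.3}$$
Combining (B.1)–(B.3) with (A.3), we find that $S(\beta_n)=O_p(N^{-1/2})$ and that its first coordinate is
$$N^{-1}\sum K_tw_t\xi_t+h^2J(x)B(x)+o_p(N^{-1/2}).$$

By (A.3), uniformly over $\|\beta-\beta_n\|\le N^{-1/4}$,
$$-\partial S/\partial\beta^T=J(x)\Psi'(\beta_0^0)\operatorname{diag}(1,\kappa_2I_d)+o_p(1).$$
Since $a_t\ge0$ and $\Psi'>0$, with probability tending to one $S$ is the gradient of a strictly concave function, and it points inward on the boundary of this ball. Thus (2.4) has a unique root, which lies in the ball. Linearizing $S$ gives $\widehat\beta-\beta_n=O_p(N^{-1/2})$, and linearizing $\Psi$ then gives
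$$\sqrt N\{\widehat m-m(x)-h^2B(x)\}=\frac1{J(x)\sqrt N}\sum K_tw_t\xi_t+o_p(1). \tag{B.4}$$

Let $G_n$ be as in Lemma A.1, with $G_n\to G$ in $L^2$. Put $\Delta_{nt}=N^{-1/2}G_n(u_t)w_t\xi_t$. Applying the lemma to $w_t^2\xi_t^2$ gives the limit of $\sum\Delta_{nt}^2$. Applying it to $w_t^2\xi_t^21\{|w_t\xi_t|>j\}$ and letting $j\to\infty$ gives $E\max_t\Delta_{nt}^2\to0$. Hence
$$N^{-1/2}\sum G_n(u_t)w_t\xi_t\xrightarrow{d}N\Big(0,\ \mu_{w^2\xi^2}(x)\int G^2\Big). \tag{B.5}$$
Now $\mu_{w^2\xi^2}(x)/J(x)^2=m(x)^2V_\lambda(x)/f(x)$, and $\sqrt N(\widehat p-p)=o_p(1)$. This proves (2.5). When $\lambda=0$, note that $\mu_{w^2\xi^2}=J$.

For (2.6), let $E_x$ denote expectation given $X_t=x$. The first inequality is Cauchy–Schwarz. Since $m_t^2\tau_tw_t^2=w_t-\lambda w_t^2$, two applications of Jensen's inequality give
$$m(x)^2V_\lambda(x)\le\frac1{E_xw_t}-\lambda\le m(x)^2E_x\tau_t .$$
This is the second inequality. By monotone convergence, $1/E_xw_t\to m(x)^2V_0(x)$ as $\lambda\downarrow0$, so $V_\lambda\to V_0$. ∎

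### C Proof of Theorem 2.3

By linearity and $L^1$ approximation, we may take $0\le W_t\le1$ in the dense class for which (A.4) holds. Define
$$U_n(x)=\{N\kappa_0J(x)\}^{-1/2}\sum K((X_t-x)/h)\,w_t\xi_t .$$
Fix $C$. Compute $\widehat m$ and $\widehat J$ at each lattice point $(\theta',x')$ within $C\rho$ of $(\theta^0,x)$. Let $\mathcal R_n(x)$ be the maximum over these points of
$$\big|(N\widehat J/\kappa_0)^{1/2}\{\widehat m-m(x)-h^2B(x)\}-U_n(x)\big|+|\widehat J-J(x)| .$$
The number of points is bounded. By (A.3) and (B.4), $\mathcal R_n(x)\xrightarrow{p}0$ for almost every $x$.

For large $n$, both $\mathcal R_n(\cdot)$ and $U_n(\cdot)$ are $\mathcal F_{n+1-q}$-measurable. By (A.4),
$$E[W_{n+1}\{1\wedge\mathcal R_n(X_{n+1})\}]=\int E[\{1\wedge\mathcal R_n(x)\}\phi(x,Z^{n+1-q})]\,dx\to0 .$$
The convergence holds because the integrand is at most $\mu_W(x)$, and $\phi(x,Z^{n+1-q})$ has a fixed integrable law.

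By A4, $\bar\theta-\theta^0$, $\bar x-X_{n+1}$ and $p_{n+1}(\widehat\theta)/p_{n+1}-1$ are all $O_p(\rho)$. Since $C$ is arbitrary, $W_{n+1}\{T_n-U_n(X_{n+1})\}\xrightarrow{p}0$.

It remains to show, for bounded Lipschitz $\Gamma$ and almost every $x$, that
$$E[\Gamma(U_n(x))\phi(x,Z^{n+1-q})]\to\mu_W(x)\int\Gamma\,d\Phi. \tag{C.1}$$
We use a shift argument in the manner of Eagleson (1976). Shifting all dates by a fixed $j$ leaves the expectation unchanged, and changes $U_n(x)$ by $O(\sqrt{j/n})$ in $L^2$. Up to $o(1)$, we may therefore replace $\phi(x,Z^{n+1-q})$ by $j_0^{-1}\sum_{j=1}^{j_0}\phi(x,Z^{n+1-q+j})$.

For large $j_0$ this average is close to $\mu_W(x)$ in $L^1$, uniformly in $n$, by the ergodic theorem. Now (B.5) gives (C.1). Integrating over $x$ and using (A.4) proves the theorem. ∎

### D Proof of Theorem 2.4

*The limit in (i).* Let $\psi_n(u)=\sqrt N(m_n-m)(x+hu)$. By contiguity, (B.4) holds under $Q_n$. Also $\int K(u)m(x+hu)\,du=m(x)+h^2B(x)+o(h^2)$. It therefore suffices to show that, under $Q_n$,
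$$N^{-1/2}\sum K_tw_t\xi_t-J(x)\int K\psi_n\xrightarrow{d}N(0,\kappa_0J(x)). \tag{D.1}$$
Let $w_{tj}=w_t1\{w_t+k_t\le j\}$ and $J_j=f(x)E(w_{tj}|X_t=x)$, so that $J_j\uparrow J(x)$. Replacing $w_t$ by $w_{tj}$ changes the sum by a term whose second moment under $P$ tends to $\kappa_0\{J(x)-J_j\}$. By contiguity, this term is negligible under $Q_n$ as $n\to\infty$ and then $j\to\infty$. So we may prove (D.1) with $w_{tj}$ and $J_j$.

Under $Q_n$ the variables
$$\Delta_{nt}=N^{-1/2}K_tw_{tj}\{\xi_t-N^{-1/2}\psi_n(u_t)\}$$
are martingale differences. By Lemma A.1 and the argument for (B.5), the following hold in probability under $P$, and hence under $Q_n$:
$$N^{-1}\sum K_t\psi_n(u_t)w_{tj}-J_j\int K\psi_n\to0,\qquad\sum\Delta_{nt}^2\to\kappa_0J_j,\qquad\max_t|\Delta_{nt}|\to0 .$$
For the rest of this step, expectations are under $Q_n$. The fourth moment restriction gives $\sum E_{t-1}\Delta_{nt}^2=O_p(1)$. Stopping at the first $t$ with $|\Delta_{nt}|>1$ shows that $\sum Q_n(|\Delta_{nt}|>1|\mathcal F_{t-1})\xrightarrow{p}0$. By the Cauchy–Schwarz inequality,
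$$\sum\big|E_{t-1}\Delta_{nt}1\{|\Delta_{nt}|\le1\}\big|\xrightarrow{p}0 .$$
Thus truncating $\Delta_{nt}$ at one and recentering changes the array by $o_p(1)$ in total absolute value. The new array is bounded, so the central limit theorem applies and gives (D.1).

*The bound in (i).* Apply Lemma D.1 below with perturbations $0$ and $K$. Consider the test that rejects when the competing estimator exceeds $\int K(u)m(x+hu)\,du+\kappa_0/(2\sqrt N)$. Its two error probabilities sum to $2\Phi(-\kappa_0/(2\sqrt V))+o(1)$. By (D.2), $\kappa_0/\sqrt V\le\sqrt{\kappa_0J(x)}$, which is the claim.

*The upper bound in (ii).* Over $\mathcal Q(M)$,
$$\Big|\int K(u)m_n(x+hu)\,du-m_n(x)\Big|\le Mh^2\int\|u\|^2K=Mh^2(1-\Omega_2/\Omega_1).$$
Since $\kappa_0=\Omega_2/\Omega_1^2$, the definition of $c_*$ gives $z_\alpha\{\kappa_0/(NJ(x))\}^{1/2}=Mh^2\Omega_2/\Omega_1$. The two terms add to $Mh^2$, so part (i) gives accuracy $Mc_*^2$.

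*The lower bound in (ii).* Given $r<Mc_*^2$, choose $c<c_*$ with $r<Mc^2$, and put $h=cn^{-1/(d+4)}$. Let
$$\varphi_n(u)=h^{-2}\{m(x+hu)-m(x)-h\dot m(x)^Tu\}.$$
For some $M_0<M$, we have $|\varphi_n(u)|\le M_0\|u\|^2$ whenever $x+hu$ is in a small fixed neighborhood of $x$. On that neighborhood define
$$\varphi_{1n}=\max\{M(2-\|u\|^2),\ \varphi_n\},\qquad\varphi_{0n}=\min\{M\|u\|^2,\ \varphi_{1n}\}.$$
Both functions are at least $\varphi_n$, and they equal $\varphi_n$ when $\|u\|^2\ge2M/(M-M_0)$. They also satisfy
$$|\varphi_{in}(u)-\varphi_{in}(0)|\le M\|u\|^2,\qquad\varphi_{1n}-\varphi_{0n}=2M(1-\|u\|^2)_+ .$$
Apply Lemma D.1 to $\psi_{in}=\sqrt Nh^2(\varphi_{in}-\varphi_n)$, extended by zero. These converge uniformly. We obtain two sequences in $\mathcal Q(M)$, whose correction factors at $x$ are $m(x)$ and $m(x)+2Mh^2$.

For an estimator with accuracy $r$, the test that rejects when $\widetilde m_n>m(x)+Mh^2$ has error sum at most $2\alpha+o(1)$. By (D.2), the limit inferior of this sum is at least
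$$2\Phi\big(-M\{c^{d+4}\Omega_2J(x)\}^{1/2}\big)>2\alpha ,$$
a contradiction. ∎

**Lemma D.1** *For almost every $x$ the following holds. Let $\psi_n\ge0$ be uniformly bounded, supported in a fixed ball, and converge in $L^2$ to $\psi$. Then there is a local sequence with $m_n(x+hu)=m(x+hu)+N^{-1/2}\psi_n(u)$. For two such sequences, with limits $\psi_0$ and $\psi_1$, the sum of the error probabilities of any tests between them has limit inferior at least*
$$2\Phi\Big(-\tfrac12\Big\{J(x)\int(\psi_1-\psi_0)^2\Big\}^{1/2}\Big). \tag{D.2}$$

**Proof.** Sums now run over $1\le t\le n$. Let $H_{tj}=E_{t-1}\mathbf e_t\mathbf e_t^T1\{|e_t|\le j\}$. Call the history *$j$-good* if the smallest eigenvalue of $H_{tj}$ is at least $1/j$ and $\iota^TH_{tj}^{-1}\iota\le2w_t$.

On $\{X_t\in\mathcal X\}$, the matrices $H_{tj}$ increase to $H_t$, which is a.s. positive definite with $\iota^TH_t^{-1}\iota=w_t$. So the good sets increase to a set of full measure there.

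On $j$-good histories put $Y_{tj}=\iota^TH_{tj}^{-1}\mathbf e_t1\{|e_t|\le j\}$, and otherwise put $Y_{tj}=0$. Then $|Y_{tj}|\le\sqrt3\,j^3$, and $E_{t-1}\mathbf e_tY_{tj}=\iota$ on good histories. It follows that $E_{t-1}(Y_{tj}-w_t\xi_t)^2$ equals $\iota^TH_{tj}^{-1}\iota-w_t$ on good histories and $w_t$ otherwise. This quantity is at most $w_t$ and decreases to zero in $j$.

Take $j_n=\lfloor N^{1/8}\rfloor$ and $Y_t=N^{-1/2}\psi_n(u_t)Y_{tj_n}$, so that $|Y_t|\le CN^{-1/8}$. Let $Q_n=P$ on $\mathcal F_0$, and change the conditional law of $Z_t$ only when $\psi_n(u_t)>0$, as follows.

- On $j_n$-good histories, multiply it by the density $1+Y_t$.
- On other histories, keep it with probability $1-1/N$. With probability $1/N$, set $e_t=\pm\{m_t+\sqrt N\psi_n(u_t)\}^{1/2}$ with a random sign, and set the other coordinates of $Z_t$ to zero.

In both cases $e_t$ has conditional mean zero and conditional variance exactly $m_n(X_t)$. Its conditional fourth moment is at most $2E_{t-1}e_t^4+C$, and $E_{t-1}e_t^4\ge m_t^2$. So the fourth moment restriction holds.

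Let $N_b$ count the dates of the second kind. Then $Q_n\ge\Lambda_nP$ as measures, where $\Lambda_n=(1-1/N)^{N_b}\prod(1+Y_t)$. By Lemma A.1 for fixed $j$ and monotonicity in $j$, under $P$,
$$EN_b=o(N),\qquad\sum E\{Y_t-N^{-1/2}\psi_n(u_t)w_t\xi_t\}^2\to0 .$$
Expanding the logarithm gives
$$\log\Lambda_n=N^{-1/2}\sum\psi_n(u_t)w_t\xi_t-\tfrac12J(x)\int\psi^2+o_p(1).$$
By (B.5), $\Lambda_n$ converges in law to a lognormal variable with mean one. Since $E\Lambda_n\le1$, Fatou's lemma gives $E\Lambda_n\to1$. Hence $\Lambda_n$ is uniformly integrable and the mass of $Q_n-\Lambda_nP$ vanishes. So $Q_n$ is contiguous to $P$.

For two such sequences, the error sum of any test is at least $E\min(\Lambda_{0n},\Lambda_{1n})$. By (B.5) and the Cramér–Wold device, the pair converges in law to the likelihood ratios of a Gaussian shift experiment at squared distance $J(x)\int(\psi_1-\psi_0)^2$. Fatou's lemma gives (D.2). ∎

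### E Proof of Proposition 2.5

Let $(X_t,\varsigma_t,v_t)$ be i.i.d., $y_t=v_t$ and $Z_t=(y_t,X_{t+1},\varsigma_{t+1})$. Let $X_t$ be uniform on $(0,1)^d$ and independent of $(\varsigma_t,v_t)$. Let $P(\varsigma_t=l)=2^{-l}$ for $l\ge1$. Given $\varsigma_t=l$, let $v_t$ be symmetric, with $v_t^2$ having a law $G_l$ of mean one. Then $m\equiv1$, $s_t=0$, and $\tau_t$ is the variance of $G_{\varsigma_t}$.

Initially let every $G_l$ be uniform on $\{0,2\}$, which has variance one. We alter the laws at indices $1=l_1<l_2<\cdots$ in turn.

At stage $i$, let $G_{l_i}$ be uniform on $\{1\pm2^{-l_i/2}\}$, and call the resulting process $P_i$. All other states have $\tau_t=1$. So $E\tau_t^{-1}=2-2^{-l_i}$, and $v_t$ is bounded under $P_i$. Write
$$\Pi_n(P)=\int_{(0,1)^d}P\big(\sqrt N\,|\widetilde m_n(x)-1|\le\sqrt{\kappa_0}\big)\,dx .$$
By hypothesis, some $n_i>n_{i-1}$ makes $\Pi_{n_i}(P_i)$ lie within $1/i$ of $2\Phi(\sqrt{2-2^{-l_i}})-1$.

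Now mix $G_{l_i}$ with a two-point law on $[0,\infty)$ of mean one. Give the new component weight $1/\{i(n_i+1)\}$, and choose it so that the mixture has variance one. Then choose $l_{i+1}>l_i$ with $(n_i+1)2^{1-l_{i+1}}\le1/i$.

The final process $P$ has $k_t\equiv2$, so $V_0=1$. The laws of $(Z_1,\dots,Z_{n_i})$ under $P$ and $P_i$ are within $2/i$ in total variation. Hence $\Pi_{n_i}(P)\to2\Phi(\sqrt2)-1$. If (2.5) held under $P$ at almost every $x$, the limit would be $2\Phi(1)-1$. ∎
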